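# A Short Convergence Proof for a Fixed-Point Method for the Resolvent of Composed Operators in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be a bounded linear operator between real Hilbert spaces, let $T$ and $A^*TA$ be maximally monotone, and let $U$ be bounded, self-adjoint and strongly positive. Yang, Tang and Zhu computed the resolvent of $U^{-1}A^*TA$ by a relaxed fixed-point iteration. Under conditions on the step size and the relaxation parameters, they proved that the iterates converge weakly and that the associated approximations of the resolvent converge strongly. We give a short proof of this theorem for their whole range of parameters. One application of the monotonicity of $T$ gives an inequality from which both conclusions follow. The proof needs no calculus of averaged operators and quotes no convergence theorem. Beyond basic Hilbert space theory it uses only Minty's theorem, which ensures that the resolvents exist.

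## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $T:H_2\to 2^{H_2}$ a maximally monotone operator. Let $U$ be a bounded self-adjoint operator on $H_1$ with $U\succcurlyeq\alpha I$ for some $\alpha>0$. Given $x\in H_1$, we study the problem

$$\text{find } \bar u\in H_1\quad\text{such that}\quad x-\bar u\in U^{-1}A^*TA\bar u. \tag{1}$$

As in [1], $A^*TA$ is assumed to be maximally monotone throughout. Then (1) has exactly one solution, $\bar u=J_{U^{-1}A^*TA}(x)$. For $T=\partial\varphi$, this is the scaled proximity operator of $\varphi\circ A$ at $x$.

For $U=I$, Fukushima [2] gave formulas for $\bar u$ when $AA^*$ is invertible. Micchelli et al. [3] introduced a fixed-point method for subdifferentials that avoids this restriction, and Moudafi [4] extended it to maximally monotone operators. Yang, Tang and Zhu [1] allowed a general $U$ and over-relaxation. For $\lambda>0$ and $y\in H_2$, put

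$$u(y)=x-\lambda U^{-1}A^*y,\qquad Qy=(I-J_{\frac1\lambda T})\big(y+Au(y)\big),\qquad \rho=2-\frac{\lambda\|A\|^2}{2\alpha}. \tag{2}$$

Their algorithm starts from any $y_0\in H_2$ and sets

$$u_k=u(y_k),\qquad y_{k+1}=(1-\alpha_k)y_k+\alpha_kQy_k, \tag{3}$$

where

$$\alpha_k\in(0,\rho),\qquad \sum_{k=0}^\infty\alpha_k(\rho-\alpha_k)=+\infty. \tag{4}$$

Their main result [1, Theorem 2] assumes $\lambda\|A\|^2<2\alpha$. It states that $\{y_k\}$ converges weakly to a fixed point of $Q$, and that $u_k\to\bar u$ strongly if also $\inf_k\alpha_k>0$.

The proof in [1] shows that two factors of $Q$ are averaged, applies the composition rule of [5,6], and invokes the Krasnoselskii–Mann theorem. A second estimate along the iteration then gives $Au_k\to A\bar u$, from which $u_k\to\bar u$ is deduced. Adly and Le [7, Theorem 6] avoid the composition rule, but only for $U=I$ and $\alpha_k<1$. They also quote the Krasnoselskii–Mann theorem and treat strong convergence by a second argument that uses $\inf_k\alpha_k>0$.

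Another route is to view (3) as forward-backward splitting for a dual problem, in the manner of Combettes et al. [8] (see also [9, Section 8.4.4]). The work then lies in the general convergence theorem [10, Theorem 26.14], which again rests on the theory of averaged operators. Bartz et al. [11, Corollary 4.4] showed that the classical range of step sizes can be doubled. Dao and Phan [12] and Aragón-Artacho and Torregrosa-Belén [13] obtained the doubled range by direct computations for three-operator splitting, which contains forward-backward splitting. These computations are the closest to ours.

Our aim is a complete proof with fewer steps. We apply the monotonicity of $T$ directly to the inclusion that defines $Q$ and obtain an inequality with four terms, (10) below. Bounding its cross term gives the estimate that controls $y_k$. Dropping its first term gives the estimate that controls $u_k$. The argument needs only $\lambda\|A\|^2<4\alpha$ and (4), and does not use $\inf_k\alpha_k>0$. We do not claim these weaker hypotheses as new, in view of [10–13]. The contribution is the economy of the proof, and the sources of its ingredients are given in Remark 2.

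Section 2 fixes notation. Section 3 contains the proof and compares it with earlier ones. Section 4 treats finite sums and scaled proximity operators, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\to$ for strong convergence, and $\operatorname{Fix}Q$ for the set of fixed points of $Q$. Recall that a bounded sequence in a Hilbert space has a weakly convergent subsequence. It therefore converges weakly if all such subsequences have the same limit.

An operator $M:H\to2^H$ on a real Hilbert space $H$ is *monotone* if $\langle a-a',b-b'\rangle\ge0$ whenever $b\in Ma$ and $b'\in Ma'$. It is *maximally monotone* if, in addition, it has no proper monotone extension. Its *resolvent* is $J_M=(I+M)^{-1}$.

**Theorem 1** (Minty [14])**.** *A monotone operator $M:H\to2^H$ is maximally monotone if and only if $I+M$ is onto. In that case $J_M$ is single-valued and defined on all of $H$.*

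Let $\mathcal P_\alpha(H)$ be the set of bounded self-adjoint operators $U$ on $H$ such that $\langle a,Ua\rangle\ge\alpha\|a\|^2$ for all $a$. Such a $U$ has a positive self-adjoint inverse with $\|U^{-1}\|\le1/\alpha$. The inner product $\langle a,b\rangle_U=\langle a,Ub\rangle$ defines an equivalent norm $\|\cdot\|_U$.

Since $\langle a,U^{-1}b\rangle_U=\langle a,b\rangle$, the map $M\mapsto U^{-1}M$ is a bijection from the monotone operators for $\langle\cdot,\cdot\rangle$ onto those for $\langle\cdot,\cdot\rangle_U$. It preserves inclusion of graphs in both directions, and hence maximality. Theorem 1, applied in $(H_1,\langle\cdot,\cdot\rangle_U)$, thus shows that (1) has a unique solution. Applied to $\frac1\lambda T$, it shows that $Q:H_2\to H_2$ is well defined.

## 3. Convergence of the Fixed-Point Method

### 3.1. Fixed Points and Residuals

We keep the assumptions on $A$, $T$, $A^*TA$ and $U$ from Section 1, together with the notation (2). Set

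$$r(y)=y-Qy,\qquad L=\lambda AU^{-1}A^*.$$

The operator $L$ is self-adjoint and positive semidefinite, and $\|L\|\le\lambda\|A\|^2/\alpha$.

By the definition of the resolvent, $w-p=J_{\frac1\lambda T}w$ if and only if $\lambda p\in T(w-p)$. Taking $w=y+Au(y)$, we get

$$p=Qy\iff \lambda p\in T\big(Au(y)+y-p\big). \tag{5}$$

**Lemma 1.** *The set $\operatorname{Fix}Q$ is nonempty, and $u(z)=\bar u$ for every $z\in\operatorname{Fix}Q$.*

**Proof.** By (5),

$$z\in\operatorname{Fix}Q\iff\lambda z\in T(Au(z)). \tag{6}$$

If this holds, then $x-u(z)=U^{-1}A^*(\lambda z)\in U^{-1}A^*TAu(z)$, so $u(z)=\bar u$. For existence, (1) provides $v\in T(A\bar u)$ with $x-\bar u=U^{-1}A^*v$. The point $z=v/\lambda$ satisfies $u(z)=\bar u$, and is fixed by (6). □

**Lemma 2.** *For all $y,z\in H_2$,*

$$\rho\,\|r(y)-r(z)\|^2\le2\langle y-z,\,r(y)-r(z)\rangle, \tag{7}$$

$$\|u(y)-u(z)\|_U^2\le\lambda(1+\|L\|)\,\|y-z\|\,\|r(y)-r(z)\|. \tag{8}$$

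**Proof.** Let $d=y-z$ and $e=r(y)-r(z)$. Then

$$Qy-Qz=d-e,\qquad u(y)-u(z)=-\lambda U^{-1}A^*d. \tag{9}$$

By (5), $\lambda Qy\in T(Au(y)+r(y))$, and likewise for $z$. The monotonicity of $T$ gives $\langle d-e,\,e-Ld\rangle\ge0$, that is,

$$\|e\|^2+\langle Ld,d\rangle\le\langle d,e\rangle+\langle Ld,e\rangle. \tag{10}$$

Expanding $\langle L(d-\frac e2),d-\frac e2\rangle\ge0$ gives $\langle Ld,e\rangle\le\langle Ld,d\rangle+\frac14\langle Le,e\rangle$. Hence (10) implies

$$\langle d,e\rangle\ge\Big(1-\frac{\|L\|}4\Big)\|e\|^2\ge\frac\rho2\|e\|^2,$$

which is (7). Dropping $\|e\|^2$ from (10) instead, and using (9), we obtain

$$\|u(y)-u(z)\|_U^2=\lambda\langle Ld,d\rangle\le\lambda\langle d+Ld,e\rangle.$$

The Cauchy–Schwarz inequality now gives (8). □

### 3.2. The Convergence Theorem

**Theorem 2.** *Let $\alpha>0$, $U\in\mathcal P_\alpha(H_1)$ and $x\in H_1$. Let $A:H_1\to H_2$ be bounded and linear, and let $T:H_2\to2^{H_2}$ and $A^*TA$ be maximally monotone. Suppose that $\lambda>0$, that $\lambda\|A\|^2<4\alpha$, and that $\{\alpha_k\}$ satisfies (4). For any $y_0\in H_2$, the sequences defined by (3) have the following properties:*

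*(i) $y_k\rightharpoonup\bar y$ for some $\bar y\in\operatorname{Fix}Q$;*

*(ii) $u_k\to J_{U^{-1}A^*TA}(x)$.*

**Proof.** We first show that $r(y_k)\to0$. Put $S_k=I-\alpha_kr$, so that $y_{k+1}=S_ky_k$. Expanding the square and using (7), we have, for all $y,z\in H_2$,

$$\|S_ky-S_kz\|^2\le\|y-z\|^2-\alpha_k(\rho-\alpha_k)\|r(y)-r(z)\|^2. \tag{11}$$

In particular,

$$\alpha_k\|r(y_{k+1})\|=\|S_ky_k-S_ky_{k+1}\|\le\|y_k-y_{k+1}\|=\alpha_k\|r(y_k)\|,$$

so $\|r(y_k)\|$ is nonincreasing. Now take $y=y_k$ in (11), and let $z$ be any fixed point of $Q$; one exists by Lemma 1. Since $r(z)=0$ and $S_kz=z$, the sequence $\|y_k-z\|$ is nonincreasing, and

$$\sum_{k=0}^\infty\alpha_k(\rho-\alpha_k)\|r(y_k)\|^2\le\|y_0-z\|^2.$$

By (4), the limit of $\|r(y_k)\|$ must be $0$.

(i) The sequence $\{y_k\}$ is bounded. Suppose that $y_{k_j}\rightharpoonup w$. By (7),

$$\rho\,\|r(y_{k_j})-r(w)\|^2\le2\langle y_{k_j}-w,\ r(y_{k_j})-r(w)\rangle.$$

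The left side tends to $\rho\|r(w)\|^2$. The right side tends to $0$, because its first factor tends weakly to $0$ and its second converges strongly. As $\rho>0$, we get $w\in\operatorname{Fix}Q$.

Let $w'$ be the weak limit of another subsequence. Both $w$ and $w'$ are fixed points, so

$$2\langle y_k,w-w'\rangle=\|y_k-w'\|^2-\|y_k-w\|^2+\|w\|^2-\|w'\|^2$$

converges. Its limits along the two subsequences give $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, that is, $w=w'$. Hence $y_k\rightharpoonup w$.

(ii) For $z\in\operatorname{Fix}Q$, Lemma 1 and (8) give

$$\alpha\|u_k-\bar u\|^2\le\|u(y_k)-u(z)\|_U^2\le\lambda(1+\|L\|)\,\|y_0-z\|\,\|r(y_k)\|\to0.\qquad\square$$

**Remark 1.** Theorem 2 contains [1, Theorem 2] in full. The upper bound $(4\alpha-\lambda\|A\|^2)/(2\alpha)$ imposed there on $\alpha_k$ equals $\rho$. The series required there to diverge is $\sum_k\alpha_k(1-\alpha_k/\rho)$, which is $1/\rho$ times the series in (4).

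**Remark 2.** The ingredients have the following sources.

- Inequality (7) is equivalent to the known averagedness constant of the forward-backward operator [5,6,11]. Dao and Phan obtain that constant by completing a square in a longer identity for three operators [12, Lemma 3.1 and Theorem 4.1]; see also [13].
- Inequality (8) is a quantitative form of a familiar feature of forward-backward splitting, the strong convergence of the values of the cocoercive operator [10, Theorem 26.14].
- The deduction of (i) from (11) is the classical Krasnoselskii–Mann argument (see Groetsch [15] and [10, Chapter 5]). It includes the demiclosedness step of Browder [16] and the uniqueness step of Opial [17]. We have written it out so that no part of the convergence analysis is left to a citation.

**Remark 3.** The savings over the earlier proofs are as follows.

- Compared with [1], the passage from (10) to (7) replaces the cocoercivity estimate for the forward map, its conversion to averagedness, the composition rule, and the rescaling of $Q$ to a non-expansive map.
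- In [1] and [7], strong convergence requires a second analysis of the recursion. There the relevant error term carries a factor $\alpha_k$, which is why $\inf_k\alpha_k>0$ is assumed. Here it is one substitution into (8), an inequality that does not involve the iteration.
- Compared with a derivation from [10–13], there is no dual inclusion to set up and no general splitting theorem to prove first. The linearity of $L$ reduces the algebra to (10), and the completed square is discarded at once rather than carried through the summation as in [12].

## 4. Applications

The finite-sum and proximity problems considered in [1] are covered by Theorem 2. We begin with a sum of operators.

**Corollary 1.** *Let $H\neq\{0\}$ be a real Hilbert space, $\alpha>0$, $U\in\mathcal P_\alpha(H)$ and $x\in H$. Let $T_1,\dots,T_m$ and $\sum_iT_i$ be maximally monotone on $H$. Let $0<\lambda<4\alpha/m$, and assume (4) with $\rho=2-\lambda m/(2\alpha)$. For any $y_1^0,\dots,y_m^0\in H$, define*

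$$u^k=x-\lambda U^{-1}\sum_{i=1}^my_i^k,\qquad y_i^{k+1}=(1-\alpha_k)y_i^k+\alpha_k(I-J_{\frac1\lambda T_i})(y_i^k+u^k).$$

*Then $u^k\to J_{U^{-1}\sum_iT_i}(x)$.*

**Proof.** We use the product space construction of [1]. Take $H_1=H$, $H_2=H^m$, $Aa=(a,\dots,a)$ and $T=T_1\times\dots\times T_m$. Then $\|A\|^2=m$, $A^*y=\sum_iy_i$ and $A^*TA=\sum_iT_i$. The operator $T$ is monotone and its resolvents act coordinatewise, so it is maximally monotone by Theorem 1. The iteration is therefore (3), and Theorem 2 applies. □

Next, let $\varphi:H_2\to(-\infty,+\infty]$ be proper, lower semi-continuous and convex. Then $\partial\varphi$ is maximally monotone and $J_{\frac1\lambda\partial\varphi}=\operatorname{prox}_{\frac1\lambda\varphi}$ (see [10]).

**Corollary 2.** *Suppose that the hypotheses of Theorem 2 hold with $T=\partial\varphi$, including the maximal monotonicity of $A^*\partial\varphi A$. Then $\{u_k\}$ converges strongly to*

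$$\operatorname{prox}^U_{\varphi\circ A}(x)=\arg\min_{a\in H_1}\Big\{\tfrac12\|a-x\|_U^2+\varphi(Aa)\Big\}.$$

**Proof.** By Theorem 2, $u_k\to\bar u$, where $U(x-\bar u)\in A^*\partial\varphi(A\bar u)\subset\partial(\varphi\circ A)(\bar u)$. Thus $\bar u$ minimizes the objective, and strong convexity makes the minimizer unique. □

## 5. Conclusions

We have proved the convergence theorem of Yang, Tang and Zhu from the single inequality (10). For maximally monotone $T$ and $A^*TA$, the proof covers every $\lambda>0$ with $\lambda\|A\|^2<4\alpha$ and all relaxation parameters satisfying (4). It also shows that the strong convergence does not depend on the particular recursion (3). By (8) and Lemma 1, every bounded sequence $\{y_k\}$ with $y_k-Qy_k\to0$ satisfies $u(y_k)\to\bar u$, however it is generated.
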